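\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Approximate Nash equilibria of convex stochastic delay Volterra games
with compact control sets and amenable delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In [B. Yang, T. Guo, arXiv:2501.14263] a maximum principle was derived for
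nonzero-sum games of stochastic delay Volterra integral equations. That
principle presupposes a Nash equilibrium point. We study existence, for compact
convex control sets and state coefficients with bounded derivatives, and relate
it to the dynamical system that the control delays generate on the time axis.
Suppose that this system is amenable, as it is for finitely many constant or
affine delays and for a single $C^1$ delay with derivative less than one. Then
the maximum condition can be met with arbitrarily small error. If each cost is
also convex in the player's own control, pure open-loop $\eps$-Nash equilibria
exist on the given Brownian filtration for every $\eps>0$. The horizon is
arbitrary, no monotonicity is assumed, and the diffusion may be degenerate and
may depend on present and delayed controls. In the opposite direction, we use
monotone expanders to construct a noise-free, strongly convex two-player game
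with compact control sets that has no $\eps$-Nash equilibrium for small $\eps$.
It has two smooth delays, one constant and one nearly constant. Two
incommensurable constant delays can already exclude exact equilibria, with or
without noise.
\end{abstract}
\end{frontmatter}

\section{Introduction and motivation}\label{sec1}

Backward stochastic Volterra integral equations (BSVIEs, for short) serve as
adjoint equations for controlled Volterra systems, see Yong \cite{Yong}. When
the system has delays, the adjoint equation contains future values of its own
solution. Such anticipated equations were introduced by Peng and Yang \cite{PY}
in the differential case and by Wen and Shi \cite{WS} in the Volterra case.
Hamaguchi \cite{Ham} obtained a maximum principle for stochastic delay Volterra
integral equations (SDVIEs, for short). Yang and Guo \cite{YG} then studied the
two-player game with state equation
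\begin{equation}\label{yg}
\begin{aligned}
X(t)=\phi(t)&+\int_0^t b\big(t,s,X(s),X(s-\delta),u_1(s),u_1(s-\delta_1),\\
&\hspace{5cm}u_2(s),u_2(s-\delta_2)\big)ds\\
&+\int_0^t\sigma\big(t,s,X(s),u_1(s),u_2(s)\big)dW(s),
\end{aligned}
\end{equation}
whose running costs depend on the same delayed variables. By duality with
anticipated BSVIEs, they found a maximum condition that every Nash equilibrium
point satisfies.

It remains to ask whether this condition can be satisfied. Together with
\eqref{yg} it forms a fully coupled forward-backward system, in which the
martingale integrand of the adjoint equation enters the forward diffusion. On
long horizons, the usual solvability results need monotonicity
\cite{Hamadene,LWY}, linear-quadratic structure \cite{ANV,SY}, or a
nondegenerate Markov diffusion that does not depend on that integrand
\cite{Delarue}. Ma and Yong \cite{MY} studied the weaker notion of approximate
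solvability for forward-backward differential equations. Nash's fixed point
argument does not apply directly, even to convex games with compact control
sets. Indeed, the admissible controls are only weakly compact, and the costs
are not weakly continuous.

Delays bring a further difficulty. A term such as $u_1(t)u_2(t-\delta_2)$ ties
together the decisions made at two instants, and with two delays the resulting
chains of instants can be infinite. A similar structure occurs in Bayesian
games with a continuum of states. There Simon \cite{Simon} found a game without
measurable equilibria, and Simon and Tomkowicz \cite{ST} found one without
ex ante approximate equilibria. Hellman and Levy \cite{HL} showed that
hyperfiniteness of the information structure gives ex ante approximate
equilibria in purely atomic games.

In this paper we treat $N$-player games that extend \eqref{yg}, with compact
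convex control sets and with regularity assumptions of the kind used in
\cite{YG}. Theorem \ref{th1} shows that the maximum condition is approximately
solvable whenever the control delays are amenable in the sense of Assumption
(A3) below. This covers all constant delays, and hence \eqref{yg}. For convex
games, Theorem \ref{th2} deduces pure $\eps$-Nash equilibria on the original
filtration, and exact equilibria after a small linear perturbation of the
costs. Theorem \ref{th3} shows that amenability cannot simply be dropped: in
the noise-free case, adding one smooth and nearly constant delay to a constant
delay can leave a strongly convex game without approximate equilibria. We do
not know whether this can also happen when the players observe a Brownian
motion.

For the existence proof we solve a random walk version of the maximum condition
exactly. We have no regularity estimate for that solution, and we do not pass
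to a limit. Instead we rearrange its steps and replay them, with a short lag,
in the Brownian filtration. Several ingredients are borrowed. Cutting orbits on
a small set is the idea of \cite{HL}, and is also discussed in \cite{ST}. The
walk with $m+1$ possible increments is that of He \cite{He}. The scale of the
rearrangement comes from the energy increment argument familiar from
Szemer\'edi's regularity lemma. Public randomization is a classical way to
restore equilibria \cite{HRR}, and here it is extracted from short pieces of
the Brownian path. The counterexample follows \cite{ST} in forcing oscillation
at every scale. The independence used there is not available for smooth maps of
an interval, and we replace it by the expansion theorem of Bourgain and
Yehudayoff \cite{BY}.

Section \ref{sec2} formulates the game. Section \ref{sec3} reduces the maximum
condition to a problem with finitely many stages, which is solved approximately
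in Section \ref{sec4}. Section \ref{sec5} constructs a functional equation
without approximate solutions. Section \ref{sec6} applies these results to
nonzero-sum games.

\section{Preliminaries}\label{sec2}

Let $W$ be an $m$-dimensional Brownian motion with augmented natural filtration
$\mathbb F=(\F_t)$, and put $\bar W(t)=(t,W(t))\in\R^{1+m}$. We allow $m=0$,
the \emph{noise-free} case, in which all data and controls are deterministic.
The Lebesgue measure of a set $A$ is written $|A|$.

Fix $T>0$. Player $i\in\{1,\dots,N\}$ has a nonempty compact convex control set
$U_i\subset\R^{d_i}$. Let $U=\prod_iU_i\subset\R^d$, and let $\A=\prod_i\A_i$
be the set of progressively measurable $U$-valued processes on $[0,T]$.

A \emph{delay map} is an increasing $C^1$-diffeomorphism $\theta$ of $\R$ with
$\theta(t)\le t$ on $[0,T]$. Every $C^1$ delay $\delta\ge0$ with $\delta'<1$ on
$[0,T]$ gives one, by extending $t-\delta(t)$. We fix delay maps $\kappa_l$ for
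the state and $\theta_l$ for the controls, $0\le l\le p$, with
$\kappa_0=\theta_0=\mathrm{id}$. Bold letters denote delayed vectors:
\[
\bX(s)=\big(X(\kappa_l(s))\big)_{l=0}^p,\qquad
\bu(s)=\big(u(\theta_l(s))\big)_{l=0}^p .
\]
At negative times we set $X=0$ and $u=u_\circ$, a fixed point of $U$. Other
initial paths can be absorbed into the coefficients. With $\Sigma=(b,\sigma)$,
the $\R^n$-valued state and the costs are given by
\begin{align}
X(t)&=\phi(t)+\int_0^t\Sigma\big(t,s,\bX(s),\bu(s)\big)\,d\bar W(s),\label{state}\\
J_i(u)&=\E\int_0^Th_i\big(t,\bX(t),\bu(t)\big)\,dt.\label{cost}
\end{align}
Average delays are included, since
$\int_0^te^{\lambda(s-t)}1_{\{t-s<\delta\}}X(s)ds$ can be added as a further
state component. We use the following assumptions.

\begin{itemize}
\item[(A1)] $\phi\in L^2_{\mathbb F}(0,T;\R^n)$. The map $\Sigma$ is jointly
measurable, for the progressive $\sigma$-field in $(\omega,s)$ and the Borel
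$\sigma$-field in the other variables. It is $C^1$ in $(\bx,\bu)$ with
uniformly bounded derivatives, and $\Sigma(t,s,0,u_\circ,\dots,u_\circ)$ is
square integrable on $\Omega\times\{0\le s<t\le T\}$.
\item[(A2)] Each $h_i$ is progressively measurable and $C^1$ in $(\bx,\bu)$.
Its derivatives are bounded by $k_0(t)+C|\bx|$ with
$k_0\in L^2_{\mathbb F}(0,T;\R)$, and $h_i(t,0,u_\circ,\dots,u_\circ)$ is
integrable.
\item[(A3)] The equivalence relation on $[0,T]$ generated by the pairs
$(t,\theta_l(t))$ with $\theta_l(t)\ge0$ is hyperfinite. That is, off a null
set it is an increasing union of Borel equivalence relations with finite
classes.
\end{itemize}

\begin{remark}\label{rem1}
By Connes, Feldman and Weiss \cite{CFW}, hyperfiniteness is equivalent to
amenability. In particular, the orbit relation of a nonsingular action of a
countable amenable group is hyperfinite. The property passes to restrictions
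and subrelations, so (A3) holds if the $\theta_l$ generate an amenable group.
Examples are constant delays (an abelian group), affine delays such as those of
pantograph type (a solvable group), and a single variable delay (a cyclic
group). Assumption (A3) puts no restriction on the state delays.
\end{remark}

\begin{definition}
A control $u\in\A$ is an \emph{$\eps$-Nash equilibrium} if
$J_i(u)\le J_i(w_i,u_{-i})+\eps$ for all $i$ and all $w_i\in\A_i$. The game is
\emph{convex} if $J_i(\cdot,u_{-i})$ is convex on $\A_i$ for all $i$ and
$u_{-i}$.
\end{definition}

For instance, the game is convex if $\Sigma$ is affine in $(\bx,\bu)$ and each
$h_i$ is convex in $(\bx,\bu_i)$.

Under (A1), the Picard map of \eqref{state} is a contraction for the norm
$(\E\int_0^Te^{-\lambda t}|X|^2dt)^{1/2}$ with $\lambda$ large, uniformly in
$u$. Let $\mathcal V$ be the set of progressively measurable $\R^d$-valued
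processes $v$ with $|v|\le1+\operatorname{diam}U$, extended by zero to negative
times. Let $v_{[i]}$ be $v$ with the components of the other players set to
zero. For $u\in\A$ let $\xi_i$ solve the variational equation
\begin{equation}\label{var}
\xi_i(t)=\int_0^t\big[\Sigma_{\bx}\,\boldsymbol\xi_i(s)
+\Sigma_{\bu}\,\bv_{[i]}(s)\big]d\bar W(s),
\end{equation}
where the derivatives are taken along $(\bX,\bu)$. Put
\begin{equation}\label{Gamma}
\Gamma(u,v)=\sum_{i=1}^N\E\int_0^T\big[h_{i\bx}\,\boldsymbol\xi_i
+h_{i\bu}\,\bv_{[i]}\big]dt=\E\int_0^T\langle G(u),v\rangle\,dt.
\end{equation}
Here $G(u)\in L^2_{\mathbb F}(0,T;\R^d)$ is given by the Riesz theorem. By the
usual convex variation, the derivative of $J_i(\cdot,u_{-i})$ at $u_i$ in the
direction $w_i-u_i$ is $\Gamma(u,(w-u)_{[i]})$. So a Nash equilibrium point
satisfies the \emph{maximum condition}
\begin{equation}\label{mp}
\Gamma(u,w-u)\ge0\qquad\text{for all }w\in\A .
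\end{equation}
For the system \eqref{yg}, Theorem 5 of \cite{YG} is the pointwise form of
\eqref{mp}, with $G(u)$ expressed through an anticipated BSVIE.

\section{Reduction of the maximum condition}\label{sec3}

We first remove the Volterra memory and then straighten the delays. Call a
function of $(s,\bu)$ \emph{simple} if it is continuous in $\bu$ and constant
in $s$ on each interval of a finite partition of $[0,T]$.

\begin{lemma}\label{lem1}
Assume (A1)--(A2) and let $\eps>0$. There are a bounded Lipschitz map
$\Psi:\R^{q'}\to\R^q$, a simple function $f$ with values in
$\R^{q'\times(1+m)}$, and a simple function $g$ whose values are linear maps
into $\R^{q\times(1+m)}$, such that
\[
\Gamma_0(u,v)=\E\Big\langle\Psi\Big(\int_0^Tf(s,\bu(s))\,d\bar W\Big),
\int_0^Tg(s,\bu(s))\bv(s)\,d\bar W\Big\rangle
\]
satisfies $|\Gamma-\Gamma_0|\le\eps$ on $\A\times\mathcal V$.
\end{lemma}

\begin{proof}
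All objects below are families indexed by $(u,v)$, and all limits are uniform
in $(u,v)$. A \emph{statistic at time $a$} is a bounded Lipschitz function of
$\int_0^af(s,\bu)d\bar W$ for some simple $f$. These statistics form an
algebra. A \emph{linear statistic at time $a$} is a scalar integral
$\int_0^ag(s,\bu)\bv\,d\bar W$ with $g$ simple. It is bounded in every $L^\nu$,
$\nu<\infty$.

Let $\mathcal X$ and $\mathcal L$ consist of the limits in
$L^2(\Omega\times[0,T])$ of finite sums of terms $1_{(a,a']}(t)F$ and
$1_{(a,a']}(t)FH$, respectively. Here $F$ is a statistic and $H$ a linear
statistic at time $a$, and vectors are treated componentwise. Both classes are
stable under composition with $\kappa_l$, because $\kappa_l^{-1}(a)\ge a$.
Their members are uniformly square integrable.

Step 1: Let $X\in\mathcal X$. Let $k(t,s,\bx,\bu)$ be measurable as in (A1),
continuous in $(\bx,\bu)$, and bounded by $k_0(t,s)+C|\bx|$ with $k_0\in L^2$.
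We claim that $k(t,s,\bX(s),\bu(s))$ is a limit in $L^2(\Omega\times\{s<t\})$
of finite sums of terms
\begin{equation}\label{terms}
1_{(c,c']}(t)\,1_{(a,a']}(s)\,F\,\gamma(\bu(s)),\qquad a'\le c,
\end{equation}
where $F$ is a statistic at time $a$ and $\gamma$ is continuous. If $k$ is
bounded, the limit can be taken in $L^4$.

By uniform square integrability we may cut $k$ off for large $|\bx|$. Then $k$
is an $L^2$ function of $(\omega,t,s)$, or an $L^4$ function in the bounded
case, with values in the separable space $C_0(\R^{n(p+1)}\times U^{p+1})$. It
is therefore a limit of sums of products
$1_{(c,c']}(t)1_{(a,a']}(s)F\chi(\bx)\gamma(\bu)$. In these, $a'\le c$, the
function $\chi$ is bounded and Lipschitz, and $F$ is a bounded Lipschitz
function of finitely many values of $W$ on $[0,a]$. Inside $\chi$, replace
$\bX$ by an approximating finite sum, and refine the partition in $s$. This
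proves the claim. The same proof applies on $\Omega\times[0,T]$ to functions
without the variable $t$.

Step 2: The integral of \eqref{terms} over $s\in[0,t]$ against a component
$\bar W_l$ is
\[
1_{(c,c']}(t)\,F\int_a^{a'}\gamma(\bu)\,d\bar W_l .
\]
Truncating the last factor causes a small error in $L^4$, so this process lies
in $\mathcal X$. Also $\phi\in\mathcal X$. By Step 1 with $k=\Sigma$, the
Picard map of \eqref{state} preserves $\mathcal X$. Hence the state belongs to
$\mathcal X$.

Next apply the Picard map of \eqref{var} to some $\xi\in\mathcal L$. Since
$\Sigma_{\bx}$ is bounded, we may take $\xi$ to be a finite sum, which is
bounded in $L^4$. Approximate $\Sigma_{\bx}$ and $\Sigma_{\bu}$ in $L^4$ by
Step 1, integrate, and truncate as before. The result lies in $\mathcal L$.
Hence $\xi_i\in\mathcal L$.

Finally, approximate $h_{i\bx}$, $h_{i\bu}$ and $\boldsymbol\xi_i$ in $L^2$ in
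\eqref{Gamma}. This exhibits $\Gamma$ as a limit of finite sums
$\sum_{\nu\le q}\E[F_\nu H_\nu]$ with $F_\nu,H_\nu$ at time $T$. Such a sum has
the form $\Gamma_0$.
\end{proof}

\begin{lemma}\label{lem2}
Assume (A3) and let $\eta>0$. There exist
\begin{itemize}
\item[(i)] a partition of $[0,T)$ into consecutive intervals $I_1,\dots,I_r$ of
length less than $\eta$, and increasing $C^1$ bijections
$\varphi_j:[0,1)\to I_j$ with $\big|\varphi_j'/|I_j|-1\big|\le\eta$;
\item[(ii)] a Borel set $E\subset[0,T)$ with $|E|>T-\eta$, and indices
$j(l)\in\{0,\dots,j\}$ for all $j$ and $l$,
\end{itemize}
with the following property. If $t=\varphi_j(s)\in E$, then
$\theta_l(t)=\varphi_{j(l)}(s)$ when $j(l)\ge1$, and $\theta_l(t)<0$ when
$j(l)=0$.
\end{lemma}

\begin{proof}
The $\theta_l$ and their inverses preserve null sets. So (A3) gives a Borel
subrelation with finite classes for which $|E_0|>T-\eta$, where $E_0$ is the
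set of $t$ such that each $\theta_l(t)$ is negative or in the class of $t$.

Write each class as $\{w_1(x)<\dots<w_k(x)\}$, where $x$ is its least element
and the $w_i$ lie in the countable group generated by the $\theta_l$. Use the
first such tuple in a fixed enumeration. Sort the points $x$ by this tuple, by
which $w_i(x)$ lie in $E_0$, and by whether each $\theta_l(w_i(x))$ is negative
or equals a given $w_{i'}(x)$. We obtain countably many Borel sets $B$, whose
images $w_i(B)$, called levels, partition $[0,T]$ up to a null set.

Keep finitely many sets $B$ and replace them by compact subsets with levels in
$(0,T)$. We can do this so that the union $E$ of the levels contained in $E_0$
still has $|E|>T-\eta$. The levels are now disjoint compact sets.

For each $B$ take the half-open dyadic intervals $Q$ of length $2^{-\nu}$ that
meet $B$. Parametrize $w_i(Q)$ by $w_i$ composed with the increasing affine map
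from $[0,1)$ onto $Q$. For large $\nu$ these intervals are disjoint, each meets
only its own level, and they satisfy the bounds in (i). On intervals that meet
$E$ the sorting determines $j(l)$, and $j(l)\le j$ because $\theta_l(t)\le t$.
Fill the gaps with short affinely parametrized intervals, and put $j(l)=0$ on
all intervals that miss $E$.
\end{proof}

\begin{definition}\label{def2}
Let $W$ be a Brownian motion on $[0,r]$, $r\in\mathbb N$. For a process $u$
write $u^j(s)=u(j-1+s)$, $s\in[0,1)$. A \emph{staged form} is a functional
\begin{align*}
\Gamma^*(u,v)&=\E\Big\langle\Psi(S^u),\sum_{1\le i\le j\le r}
\int_0^1g_{ji}(u^1,\dots,u^j)\,v^i\,d\bar W^j\Big\rangle,\\
S^u&=\sum_{j=1}^r\int_0^1f_j(u^1,\dots,u^j)\,d\bar W^j,
\end{align*}
where $\Psi$ is bounded and Lipschitz, and $f_j$, $g_{ji}$ are continuous on
$U^j$ with values as in Lemma \ref{lem1}.
\end{definition}

\begin{lemma}\label{lem3}
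Assume (A1)--(A3) and let $\eps>0$. There are an increasing bi-Lipschitz
bijection $\varphi:[0,r]\to[0,T]$, a Brownian motion $W^*$ generating
$(\F_{\varphi(t)})$, and a staged form $\Gamma^*$ over $W^*$, such that
$|\Gamma(u,v)-\Gamma^*(u\circ\varphi,v\circ\varphi)|\le\eps$ on
$\A\times\mathcal V$.
\end{lemma}

\begin{proof}
Take $\Gamma_0$ from Lemma \ref{lem1} with error $\eps/2$, and apply Lemma
\ref{lem2} with $\eta\le1/2$. Put $\varphi(j-1+s)=\varphi_j(s)$ and
\[
W^*(t)=\int_0^{\varphi(t)}\varphi'(\varphi^{-1}(\tau))^{-1/2}\,dW(\tau).
\]
Let $D_j=\operatorname{diag}(|I_j|,|I_j|^{1/2},\dots,|I_j|^{1/2})$. With
$u^0=u_\circ$ and $v^0=0$, define
\begin{align*}
f_j&=f\big(\varphi_j(0),(u^{j(l)})_l\big)D_j,\\
\sum_{i\le j}g_{ji}v^i&=\Big[g\big(\varphi_j(0),(u^{j(l)})_l\big)(v^{j(l)})_l\Big]D_j .
\end{align*}
Rewrite the two integrals in Definition \ref{def2} as integrals against
$\bar W$ on $[0,T]$. Their integrands are bounded independently of $\eta$. They
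differ from those of $\Gamma_0$ by $O(\eta)$ on $E$, except on the intervals
$I_j$ that contain a jump time of $f$ or $g$. The excluded times have measure
$O(\eta)$. Hence the two functionals differ by $O(\sqrt\eta)$, with a constant
that depends only on $T,U,f,g,\Psi$. Choose $\eta$ small.
\end{proof}

\section{Approximate solvability of the maximum condition}\label{sec4}

The players are not distinguished in the next proposition, and the indices
$i,j$ denote stages.

\begin{proposition}\label{pro1}
Let $\Gamma^*$ be a staged form and $\eps>0$. There is a progressively
measurable $U$-valued process $u$ such that $\Gamma^*(u,w-u)\ge-\eps$ for all
progressively measurable $U$-valued $w$.
\end{proposition}

\begin{proof}
Write $Y(t)=\E[\Psi(S^u)|\F_t]=Y(0)+\int_0^tZ\,dW$. For
$\zeta=(a^j,y^j,z^j)_{j\le r}$ put
\[
\psi_i(\zeta)=\sum_{j\ge i}g_{ji}(a^1,\dots,a^j)^*(y^j,z^j),
\]
where $*$ denotes the adjoint. With $\zeta(s)=(u^j(s),Y^j(s),Z^j(s))_{j\le r}$,
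It\^o's isometry gives
\begin{equation}\label{rep}
\Gamma^*(u,v)=\sum_{j=1}^r\E\int_0^1\langle\psi_j(\zeta(s)),v^j(s)\rangle ds,
\qquad \E\int_0^1|\psi_j(\zeta(s))|^2ds\le C.
\end{equation}
Constants $C$ depend only on the staged form and on $U$. Let $\Pi$ be the
projection onto $U$.

If $m=0$, take each $u^j$ constant. Then $\zeta$ is constant, and a Brouwer
fixed point of $(u^j)_j\mapsto(\Pi(u^j-\psi_j(\zeta)))_j$ gives the claim with
$\eps=0$. We now let $m\ge1$ and proceed in five steps.

The construction has two parameters, $\rho\in(0,1)$ and $L\in\mathbb N$. We
write $o(1)$ for a quantity that tends to zero, uniformly in $w$, when we first
take the upper limit of its absolute value as $L\to\infty$ and then let
$\rho\to0$.

\smallskip
Step 1: An exact solution for a random walk. Let $M=2^{L(L+1)}$. Order the
\emph{steps} $(j,k)$, $1\le j\le r$, $1\le k\le M$, lexicographically. To each
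step attach an independent random vector $e_{jk}$, called a \emph{card}. It is
uniform on the $m+1$ vertices of a regular simplex, normalized to have mean
zero and identity covariance. Every function of one card is affine.

A strategy $a$ assigns to each step a $U$-valued function $a_{jk}$ of the
earlier cards. Put
\[
\hat S=\sum_{j,k}f_j(a_{1k},\dots,a_{jk})\binom{M^{-1}}{M^{-1/2}e_{jk}},
\]
and let $y_{jk}$ be the conditional expectation of $\Psi(\hat S)$ given the
earlier cards. There are unique functions $z_{jk}$ of the earlier cards with
\begin{equation}\label{disc}
\Psi(\hat S)=y_{11}+M^{-1/2}\sum_{j,k}z_{jk}e_{jk},\qquad
M^{-1}\sum_{j,k}\E|z_{jk}|^2\le\|\Psi\|_\infty^2 .
\end{equation}
Let $\zeta_k=(a_{jk},y_{jk},z_{jk})_{j\le r}$. The map
\[
a\longmapsto\Big(\Pi\big(a_{jk}-\E[\psi_j(\zeta_k)\,|\,
\text{cards before }(j,k)]\big)\Big)_{j,k}
\]
is a continuous self-map of a finite-dimensional compact convex set. Fix a
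Brouwer fixed point $a$. Then
\begin{equation}\label{vi}
\E\langle\psi_j(\zeta_k),\varpi-a_{jk}\rangle\ge0
\end{equation}
whenever $\varpi$ is $U$-valued and, jointly with the earlier cards, is
independent of the cards from step $(j,k)$ on.

\smallskip
Step 2: Types and a scale on which their frequencies are stable. We partition
the possible values of $(a_{jk},y_{jk},z_{jk})$ into finitely many Borel sets,
called \emph{labels}. The \emph{ordinary} labels cover the region
$|z|\le1/\rho$ and have diameter at most $\rho$. The \emph{exceptional} labels
cover $|z|>1/\rho$, and on each of them $(a,y)$ varies by at most $\rho$. The
set $\mathsf L$ of labels does not depend on $L$. Choose a representative point
in each label, and replace its $z$-component by $0$ if the label is
exceptional.

The \emph{type} $\alpha_{jk}\in\mathsf L^j$ of step $(j,k)$ is the list of the
labels of the steps $(1,k),\dots,(j,k)$. It is a function of the earlier cards.
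A type is exceptional if its last label is, and $a(\alpha),y(\alpha),z(\alpha)$
denote the representative of its last label. We evaluate $f_j$ and $\psi_j$ at
types through the representatives. By \eqref{disc},
\begin{equation}\label{exc}
\frac1M\sum_{j,k}\mathbb P(|z_{jk}|>1/\rho)\le C\rho^2,\qquad
\frac1M\sum_{j,k}\E\big[|z_{jk}|1_{\{|z_{jk}|>1/\rho\}}\big]\le C\rho .
\end{equation}
Since the $g_{ji}$ are uniformly continuous, it follows that
\begin{equation}\label{round}
\frac1M\sum_k\E|\psi_j(\zeta_k)|\le C,\qquad
\frac1M\sum_k\E|\psi_j(\zeta_k)-\psi_j(\alpha_{rk})|=o(1).
\end{equation}

Let $\chi_k\in\R^{\mathsf L^r}$ be the unit mass at $\alpha_{rk}$, and use the
norm $\|\chi\|^2=M^{-1}\sum_k\E|\chi_k|^2=1$. Averaging over consecutive groups
of $2^{\nu L}$ indices $k$ defines a decreasing sequence of orthogonal
projections $P_\nu$. Hence $\|P_\nu\chi-P_{\nu+1}\chi\|^2\le1/L$ for some
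$\nu\in\{1,\dots,L\}$. Put $K=2^{\nu L}$ and $B=M/K$, so that $K,B\ge2^L$.
Split $\{1,\dots,M\}$ into consecutive \emph{blocks} $b=1,\dots,B$ of $K$
indices each.

Let $\pi_{jb}$ be the empirical law of $(\alpha_{jk})_{k\in b}$. Let $\pi_{j0}$
be the unit mass at a fixed label repeated $j$ times. Only a fraction $2^{-L}$
of the blocks begin a group of $P_{\nu+1}$. Therefore
$B^{-1}\sum_b\E|\pi_{rb}-\pi_{r,b-1}|^2\le4/L+2^{1-L}$. Since $\pi_{jb}$ is a
marginal of $\pi_{rb}$, for fixed $\rho$ and every $j$ we obtain
\begin{equation}\label{slow}
\frac1B\sum_{b=1}^B\sum_{\alpha\in\mathsf L^j}
\E|\pi_{jb}(\alpha)-\pi_{j,b-1}(\alpha)|\longrightarrow0
\qquad(L\to\infty).
\end{equation}

\smallskip
Step 3: Construction of the control. We now realize the cards as functionals of
$W$, and define $u$ at the same time. The \emph{period} $(j,b)$ is the interval
of length $1/B$ that starts at $t_{jb}=j-1+(b-1)/B$. Divide it, in this order,
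into an opening piece of length $1/(2M)$, then $K$ \emph{cells} of length
$\ell=(1-1/K)/M$ indexed by $k\in b$, and a closing piece of length $1/(2M)$.
Suppose that the cards of all earlier blocks are defined and
$\F_{t_{jb}}$-measurable. During the period we do three things.

(a) Consider the arrays $(\hat\alpha_{jk})_{k\in b}$ in $\mathsf L^j$ that have
empirical law $\pi_{j,b-1}$ and, if $j>1$, extend the array
$(\hat\alpha_{j-1,k})_{k\in b}$ entry by entry. Such arrays exist, because
$\pi_{j-1,b-1}$ is a marginal of $\pi_{j,b-1}$. Use the increment of $W$ over
the opening piece to draw one uniformly. Set $u=a(\hat\alpha_{jk})$ on cell
$k$, and $u=u_\circ$ on the two end pieces. Let $\mathcal H$ be the
$\sigma$-field of $\mathbb F$ at the end of the opening piece.

(b) For $\alpha\in\mathsf L^j$ let $V_\alpha$ be the sum of the increments of
$W$ over the $\hat K_\alpha=K\pi_{j,b-1}(\alpha)$ cells with
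$\hat\alpha_{jk}=\alpha$. Given $\mathcal H$, the $V_\alpha$ are independent
centered Gaussian vectors with covariance $\hat K_\alpha\ell$ times the
identity. From the increment over the closing piece extract one independent
uniform variable for each $\alpha$. Use it to produce a stack
$e^\alpha_1,\dots,e^\alpha_K$ of independent cards. If $\alpha$ is exceptional,
use the uniform variable alone. If $\alpha$ is ordinary, couple the stack with
$V_\alpha$ so that
\begin{equation}\label{clt}
\E\Big[\Big|M^{-1/2}\sum_{i\le\hat K_\alpha}e_i^\alpha-V_\alpha\Big|^2\,
\Big|\,\mathcal H\Big]\le\frac{c_K}{B},\qquad \lim_{K\to\infty}c_K=0 .
\end{equation}
This is possible by the central limit theorem in the quadratic Wasserstein
distance. Indeed, the squared distance from a sum of $K'$ cards to the Gaussian
law of the same covariance, divided by $K$, tends to zero uniformly in
$K'\le K$, and $\ell M\to1$. Given $\mathcal H$, all cards in all stacks are
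independent with the law of Step 1.

(c) Run the steps $(j,k)$, $k\in b$, in order, taking for $e_{jk}$ the first
unused card of the stack $\alpha_{jk}$.

The stack used in (c) is determined by the cards already used. Hence the new
cards are independent, have the right law, and are independent of $\mathcal H$.
By induction we obtain the following property.
\begin{itemize}
\item[(I)] The opening increments and the cards $e_{jk}$ of the periods from
$(j,b)$ on are mutually independent, and are jointly independent of
$\F_{t_{jb}}$.
\end{itemize}
In particular, Steps 1 and 2 apply to these cards.

\smallskip
Step 4: Identification of $(Y,Z)$. Fix a period. The number of cards taken from
the stack $\alpha$ is $K_\alpha=K\pi_{jb}(\alpha)$. Put
$Q_\alpha=M^{-1/2}\sum_{i\le K_\alpha}e^\alpha_i$. Given $\mathcal H$ and the
other stacks, $K_\alpha$ is a stopping time for the stack $\alpha$. For
ordinary $\alpha$, optional stopping and \eqref{clt} give
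$\E[Q_\alpha-V_\alpha|\mathcal H]=0$ and
\[
\E|Q_\alpha-V_\alpha|^2\le\frac2B
\Big(c_K+m\,\E|\pi_{jb}(\alpha)-\pi_{j,b-1}(\alpha)|\Big).
\]
These differences are orthogonal for different $b$. By \eqref{slow}, for fixed
$\rho$ and each ordinary $\alpha\in\mathsf L^j$,
\begin{equation}\label{match}
\sum_{b=1}^B(Q_\alpha-V_\alpha)\longrightarrow0\quad\text{in }L^2
\qquad(L\to\infty).
\end{equation}

The walk spends the time $B^{-1}\sum_b\pi_{jb}(\alpha)$ in type $\alpha$. The
cells of that type have total length
$(1-1/K)B^{-1}\sum_b\pi_{j,b-1}(\alpha)$. These two numbers differ by at most
$1/B+1/K$. By \eqref{exc}, exceptional steps, exceptional cells and end pieces
therefore take up expected time $o(1)$. On cell $(j,k)$, the extension rule in
(a) gives $f_j(u^1,\dots,u^j)=f_j(\hat\alpha_{jk})$. Since the $f_j$ are
bounded and uniformly continuous, \eqref{match} yields
\begin{equation}\label{S}
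\E|S^u-\hat S|^2=o(1).
\end{equation}

Let $(\hat y,\hat z)$ equal $(y(\hat\alpha_{jk}),z(\hat\alpha_{jk}))$ on cell
$(j,k)$, and zero off the cells. Let $\Xi$ be the sum of
$M^{-1/2}z_{jk}e_{jk}$ over the exceptional steps. From \eqref{disc},
\eqref{match} and \eqref{S},
\[
\E\Big|\Psi(S^u)-y_{11}-\int_0^r\hat z\,dW-\Xi\Big|^2=o(1).
\]
The term $\Xi$ need not be small, so we locate its It\^o integrand. Condition
on the past at the start of a closing piece and on the ordinary stacks of that
period. The exceptional stacks still consist of independent centered cards.
Thus the contribution of the period to $\Xi$ has conditional mean zero at the
start of the closing piece, and it is measurable at its end. Hence the
integrand of $\Xi$ vanishes outside the closing pieces, and
\begin{equation}\label{Z}
\E\int_{\rm cells}|Z-\hat z|^2dt=o(1).
\end{equation}

By (I), $\bar y_{jb}:=\E[\Psi(\hat S)|\F_{t_{jb}}]$ is the value of the
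discrete martingale $y$ at the first step of block $b$ in stage $j$. Let
$d_{jb}$ be the mean square of its increment over that block, so that
$\sum_{j,b}d_{jb}\le\|\Psi\|_\infty^2$. For $t$ in period $(j,b)$ and $k$ in
block $b-1$,
\[
\E\big|\E[\Psi(\hat S)|\F_t]-\bar y_{jb}\big|^2\le d_{jb},\qquad
\E|y_{jk}-\bar y_{jb}|^2\le d_{j,b-1}.
\]
For $b\ge2$, the types of the cells in period $(j,b)$ are a permutation of the
types of the steps in block $b-1$. Consequently
\begin{equation}\label{Y}
\E\int_{\rm cells}|Y-\hat y|^2dt
\le C\big(\E|S^u-\hat S|^2+\rho^2+B^{-1}\big)=o(1).
\end{equation}

\smallskip
Step 5: Transfer of a deviation to the walk. Let $w$ be given, and let
$w_{jk}\in U$ be its time average over cell $(j,k)$. The cells occupy the same
positions in every stage, and the end pieces fill a fraction $1/K$ of the time.
By \eqref{rep}, \eqref{Z} and \eqref{Y},
\begin{equation}\label{dev}
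\Gamma^*(u,w-u)=\ell\sum_{j,k}
\E\big\langle\psi_j(\hat\alpha_{rk}),w_{jk}-a(\hat\alpha_{jk})\big\rangle+o(1).
\end{equation}
Let $\bar w_{jb}(\alpha)\in U$ be the mean of $w_{jk}$ over the $k\in b$ with
$\hat\alpha_{jk}=\alpha$, or $u_\circ$ if there are none. It is measurable at
the end of period $(j,b)$.

Condition on the past at the end of period $(j,b)$ and on the cards of all
steps. By (I), the draws (a) in the periods $(j+1,b),\dots,(r,b)$ are still
uniform. So the conditional law of the array $(\hat\alpha_{rk})_{k\in b}$ is
invariant under the permutations of $k$ that preserve $\hat\alpha_{jk}$. This
array has empirical law $\pi_{r,b-1}$. Hence $\hat\alpha_{rk}$ has the law
$\pi_{r,b-1}$ conditioned on the first $j$ labels being $\hat\alpha_{jk}$.
Write $\beta|j$ for the first $j$ labels of $\beta$. The terms of the sum in
\eqref{dev} with this $j$ and with $k\in b$ then add up to
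\[
K\,\E\sum_{\beta\in\mathsf L^r}\pi_{r,b-1}(\beta)
\big\langle\psi_j(\beta),\bar w_{jb}(\beta|j)-a(\beta|j)\big\rangle .
\]
For fixed $\rho$ the inner product is bounded. By \eqref{slow} we may therefore
drop $b=B$ and replace $\pi_{r,b-1}$ by $\pi_{r,b+1}$, at a total cost $o(1)$
in \eqref{dev}. Next write $K\pi_{r,b+1}$ as a sum over the indices in block
$b+1$, and undo the rounding by \eqref{round}. This gives
\[
\Gamma^*(u,w-u)=\ell\sum_j\sum_{b<B}\ \sum_{k\in b+1}
\E\big\langle\psi_j(\zeta_k),\bar w_{jb}(\alpha_{jk})-a_{jk}\big\rangle+o(1).
\]
The variable $\varpi=\bar w_{jb}(\alpha_{jk})$ is determined by
$\F_{t_{j,b+1}}$ and the cards before step $(j,k)$. By (I) and \eqref{vi},
every term of the sum is nonnegative. It remains to choose $\rho$ small and
then $L$ large.
\end{proof}

\begin{theorem}\label{th1}
Under Assumptions (A1)--(A3), for every $\eps>0$ there is $u\in\A$ such that
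\begin{equation}\label{main}
\E\int_0^T\langle G(u)(t),w(t)-u(t)\rangle\,dt\ge-\eps
\qquad\text{for all }w\in\A .
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem3} and Proposition \ref{pro1}, each with error $\eps/2$.
The map $u\mapsto u\circ\varphi$ is a bijection between the two sets of
admissible controls, and $w-u\in\mathcal V$.
\end{proof}

\section{A functional equation without approximate solutions}\label{sec5}

We use the following theorem of Bourgain and Yehudayoff \cite{BY}; see also
Corollary G in \cite{BIS} and the comments after it. There are $c_0>0$ and a
finite set $S\subset SL_2(\R)$, acting by M\"obius maps, such that
\[
\Big|[0,1]\cap\bigcup_{g\in S}g(A)\Big|\ge(1+c_0)|A|
\]
for all measurable $A\subset[0,1]$ with $|A|\le1/2$. Iteration gives compact
intervals $D_1,\dots,D_k\subset[0,1]$ and M\"obius maps
$\gamma_i:D_i\to[0,1]$ with $\gamma_i'>0$ such that, for all measurable
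$A\subset[0,1]$,
\begin{equation}\label{expand}
\Big|\bigcup_{i\le k}\gamma_i(A\cap D_i)\Big|\ge\min\{2400|A|,\ 1/2\}.
\end{equation}
For a Borel function $c:[0,1]\to[-1,1]$, let $\mathbf c(y)\in[-1,1]^k$ have
$i$-th entry $c(\gamma_i^{-1}(y))$ if $y\in\gamma_i(D_i)$, and $0$ otherwise.

Put $\eta=10^{-4}$. Choose a power of two $P\ge4k/\eta$ so large that
$\max\gamma_i'\le2\min\gamma_i'$ on every subinterval of $D_i$ of length at
most $1/P$. Choose a power of two $q\ge\max\{2P,4\cdot64^k\}$. For $0\le j<q$
define $H_j(x)=\cos(\vartheta_j+\lambda_j\cdot x)$ on $[-1,1]^k$, with the
following parameters. For $j<q/2$ let $\vartheta_j=j\pi$ and $\lambda_j=0$, so
that $H_j=(-1)^j$. For $j\ge q/2$ let $(\vartheta_j,\lambda_j)$ take each value
in $\{0,\pi/2\}\times\{1,\dots,64\}^k$ equally often. Finally set
\begin{equation}\label{T}
(\mathcal Tc)\Big(\frac{j+y}{q}\Big)=H_j(\mathbf c(y)),
\qquad 0\le y<1,\quad 0\le j<q .
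\end{equation}

\begin{lemma}\label{lem4}
If $x,x'\in[-1,1]^k$ differ by at least $1/8$ in some coordinate, then
$|H_j(x)-H_j(x')|\ge1/2$ for at least $q/32$ indices $j$.
\end{lemma}

\begin{proof}
The mean of $|H_j(x)-H_j(x')|^2$ over $j\ge q/2$ equals
\[
1-\operatorname{Re}\prod_{i\le k}\frac1{64}\sum_{\lambda=1}^{64}
e^{\mathrm i\lambda(x_i-x_i')}\ \ge\ 1-\frac1{64\sin(1/16)}\ \ge\ \frac12 .
\]
Each term is at most $4$. So at least one sixteenth of these $q/2$ terms are at
least $1/4$.
\end{proof}

\begin{proposition}\label{pro2}
Every Borel function $c:[0,1]\to[-1,1]$ satisfies
$\|c-\mathcal Tc\|_{L^2(0,1)}\ge1/800$.
\end{proposition}

\begin{proof}
Suppose not. Then $|c-\mathcal Tc|<1/8$ outside a set of measure at most
$\eta$. For a power of two $n$, an \emph{$n$-interval} is a half-open dyadic
interval of length $1/n$. Call $c$ \emph{$n$-regular} if, outside one set of
measure at most $\eta$, it oscillates by at most $1/4$ on each $n$-interval. By
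Lusin's theorem this holds for large $n$, and $n$-regularity implies
$2n$-regularity.

If $c$ is $n$-regular, there is a set $E$ with $|E|\le2\eta$ such that
\begin{equation}\label{osc}
|\mathcal Tc(x)-\mathcal Tc(x')|<1/2\quad
\text{for $x,x'\notin E$ in the same $n$-interval.}
\end{equation}
On each $(q/2)$-interval in $[0,1/2)$, the function $\mathcal Tc$ equals $1$ on
one half and $-1$ on the other. So $c$ is not $(q/2)$-regular. Since
$P\le q/2$, we reach a contradiction once we show that $qn$-regularity implies
$Pn$-regularity.

Let $c$ be $qn$-regular, with $E$ as in \eqref{osc} for $qn$. Let $E_1$ be the
set of $y$ such that $(j+y)/q\in E$ for at least $q/64$ indices $j$. By
Markov's inequality, $|E_1|\le128\eta$. If $y,y'\notin E_1$ lie in the same
$n$-interval, then \eqref{osc} shows that
$|H_j(\mathbf c(y))-H_j(\mathbf c(y'))|\ge1/2$ for fewer than $q/32$ indices.
By Lemma \ref{lem4},
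\begin{equation}\label{close}
|\mathbf c(y)-\mathbf c(y')|_\infty<1/8 .
\end{equation}

Discard the $Pn$-intervals that contain an endpoint of some $D_i$, or a point
that some $\gamma_i$ maps to a multiple of $1/n$ in $(0,1)$. Their total length
is at most $k(n+1)/(Pn)\le\eta/2$. Let $Q$ be a remaining $Pn$-interval. For
each $i$, either $Q$ misses $D_i$, or $Q\subset D_i$ and $\gamma_i(Q)$ lies in
one $n$-interval. In the second case \eqref{close} shows that $c$ oscillates by
at most $1/8$ on $Q_i=Q\setminus\gamma_i^{-1}(E_1)$.

Let $Q^*$ be the union of those $Q_i$ with $|Q_i|>|Q|/2$. Any two of them meet,
so $c$ oscillates by at most $1/4$ on $Q^*$. It remains to prove that
$A=\bigcup_Q(Q\setminus Q^*)$ has measure at most $\eta/2$.

Let $x\in(Q\setminus Q^*)\cap D_i$. If $|Q_i|>|Q|/2$, then
$\gamma_i(x)\in E_1$. Otherwise $E_1$ fills at least a quarter of the interval
$\gamma_i(Q)$, by the choice of $P$. A finite union of intervals has a subcover
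of multiplicity at most two. So the intervals of this second kind cover a set
of measure at most $8|E_1|$. Therefore
\[
\Big|\bigcup_i\gamma_i(A\cap D_i)\Big|\le9|E_1|\le1152\,\eta<1/2 ,
\]
and \eqref{expand} gives $|A|\le\eta/2$.
\end{proof}

\section{Nonzero-sum games with delay}\label{sec6}

We begin with the existence theorem. By Remark \ref{rem1}, it applies to convex
games with compact control sets driven by \eqref{yg}, for all $T$, $\delta$,
$\delta_1$ and $\delta_2$.

\begin{theorem}\label{th2}
Let the sets $U_i$ be compact and convex, let (A1)--(A3) hold, and let the game
\eqref{state}--\eqref{cost} be convex. Then for every $\eps>0$:
\begin{itemize}
\item[(i)] there is an $\eps$-Nash equilibrium in $\A$;
\item[(ii)] there is $e=(e_1,\dots,e_N)\in L^2_{\mathbb F}(0,T;\R^d)$ with
$\E\int_0^T|e|\,dt\le\eps$ such that the game with costs
$J_i(u)+\E\int_0^T\langle e_i,u_i\rangle dt$ has an exact Nash equilibrium
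point in $\A$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $u$ from Theorem \ref{th1}. By convexity,
\[
J_i(w_i,u_{-i})-J_i(u)\ge\Gamma\big(u,(w_i,u_{-i})-u\big)\ge-\eps .
\]

(ii) The functionals $\Gamma_0$ of Lemma \ref{lem1} are uniformly continuous in
$u$ for the $L^2$ distance, uniformly in $v\in\mathcal V$. The same is then
true of their uniform limit $\Gamma$. So $G$ is uniformly continuous from $\A$
to $L^1$.

Let $u$ satisfy \eqref{main} with $\eps'$ in place of $\eps$, and put
$u^+=\Pi(u-G(u))\in\A$. Pointwise,
\[
\langle G(u)+u^+-u,\,w-u^+\rangle\ge0\qquad\text{for all }w\in U .
\]
The choice $w=u$ gives $\|u^+-u\|_{L^2}^2\le-\Gamma(u,u^+-u)\le\eps'$. Put
$e=G(u)-G(u^+)+u^+-u$. For small $\eps'$ we have $\|e\|_{L^1}\le\eps$. The
displayed inequality is the maximum condition at $u^+$ for the perturbed game.
That game is convex, so $u^+$ is a Nash equilibrium point.
\end{proof}

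Theorem \ref{th2} allows any number of constant control delays, or one variable
control delay. The next theorem shows that, without noise, it fails for one
delay of each kind.

\begin{theorem}\label{th3}
Let $m=0$, $\varkappa\in\mathbb N$ and $\tau>0$. There exist $T>0$,
$\eps_0>0$, a $C^\infty$ delay $\delta(\cdot)$ with
$\|\delta-1\|_{C^\varkappa}<\tau$, and a two-player game satisfying (A1)--(A2),
such that:
\begin{itemize}
\item[(i)] $U_1=U_2=[-1,1]^3$, and the control delays are $1$ and
$\delta(\cdot)$;
\item[(ii)] each $J_i$ is strongly convex in $u_i$;
\item[(iii)] there is no $\eps_0$-Nash equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Step 1: The delay. Identify the unit interval of Section \ref{sec5} affinely
with $I=[1/3,2/3]$. Then \eqref{T} takes the form
\begin{equation}\label{T2}
\mathcal Tc(x)=\cos\Big(\vartheta(x)+64\sum_{\nu=1}^K w_\nu(x)\,c(g_\nu(x))\Big),
\qquad\text{a.e. }x\in I .
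\end{equation}
Here $\vartheta$ and $w_\nu$ are step functions with $0\le w_\nu\le1$, which we
extend by zero to $[0,1]$. Each $g_\nu$ is a rescaled copy of one of the maps
$x\mapsto\gamma_i^{-1}(qx-j)$. It sends a compact subinterval of $I$ that
carries $w_\nu$ into $I$, and it is smooth with positive derivative. Extend it
to a smooth increasing diffeomorphism of $[0,1]$ that is the identity near the
endpoints.

Such diffeomorphisms form a convex set. Put $g_0=\mathrm{id}$, and insert
further terms with zero weight into \eqref{T2} along the segments between
consecutive $g_\nu$. After renumbering, every $g_{\nu-1}^{-1}\circ g_\nu$ is
within $\tau$ of the identity in $C^\varkappa$. Let $T=K+1$ and
\[
\theta(\nu+x)=\nu-1+g_{\nu-1}^{-1}(g_\nu(x)),\qquad 1\le\nu\le K,\quad 0\le x<1,
\]
and let $\theta(t)=t-1$ elsewhere. Then $\theta$ is a smooth delay map, and
$\delta(t)=t-\theta(t)$ has the required closeness to $1$.

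Step 2: The game. For $v=(v^1,v^2,v^3):[0,T]\to[-1,1]^3$ and $t=\nu+x$ with
$0\le x<1$, define
\begin{align*}
\Phi^1(v)(t)&=\begin{cases}v^3(t),&\nu=0,\\ v^1(\theta(t)),&\nu\ge1,\end{cases}\\
\Phi^2(v)(t)&=\begin{cases}0,&\nu=0,\\
\frac12v^2(t-1)+2^{-\nu}w_\nu(x)v^1(t),&\nu\ge1,\end{cases}\\
\Phi^3(v)(t)&=\begin{cases}v^3(t+1),&\nu<K,\\
\cos\big(\vartheta(x)+64\cdot2^Kv^2(t)\big),&\nu=K.\end{cases}
\end{align*}
Then $\Phi(v)$ takes values in $[-1,1]^3$. With any state equation satisfying
(A1), let
\[
J_1=\int_0^T|u_1-u_2|^2dt,\qquad J_2=\int_0^T|u_2-\Phi(u_1)|^2dt .
\]
The only advanced term in $J_2$ can be rewritten as
$\int_1^T|u_2^3(t-1)-u_1^3(t)|^2dt$. So the costs have the form \eqref{cost},
and (A2), (i) and (ii) hold.

Step 3: Non-existence. Each player can reach cost zero by deviating. At an
$\eps$-Nash equilibrium, $v=u_1$ therefore satisfies
$\|v-\Phi(v)\|_{L^2}\le2\sqrt\eps$. Let $c$ be the restriction of $v^1$ to
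$[0,1]$. Write $\approx$ for equality in $L^2(0,1)$ up to $C\sqrt\eps$, where
$C$ depends only on the game. Induction on $\nu$ gives
\[
v^1(\nu+\cdot)\approx c\circ g_\nu,\qquad
v^2(\nu+\cdot)\approx2^{-\nu}\sum_{\mu=1}^{\nu}w_\mu\,(c\circ g_\mu).
\]
Hence $v^3(K+\cdot)\approx\mathcal Tc$ on $I$, by \eqref{T2}. On the other
hand,
\[
c\approx v^3(\cdot)\approx v^3(1+\cdot)\approx\dots\approx v^3(K+\cdot).
\]
So $\|c-\mathcal Tc\|_{L^2(I)}\le C\sqrt\eps$. For small $\eps$ this
contradicts Proposition \ref{pro2}.
\end{proof}

\begin{remark}
Theorem \ref{th3} is proved only for $m=0$. If $m\ge1$, the advanced term
$v^3(t+1)$ enters the best response through a conditional expectation, and
Step 3 does not apply. Whether Theorem \ref{th2} then holds without (A3) is
left open. Nor do we claim that every non-amenable family of delays admits a
counterexample.
\end{remark}

The remaining examples hold for every $m$. The first shows that one cannot take
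$\eps=0$ in Theorem \ref{th2}(i), even in the scalar two-player setting of
\cite{YG}. Its ergodic obstruction is of the kind found in \cite{OO,Simon}.

\begin{example}\label{ex1}
Let $\delta_1,\delta_2>0$ be constants with irrational ratio. Put
$T=\delta_1+\delta_2$ and $U_1=U_2=[-1,1]$. Let $Rt=t+\delta_1 \pmod T$, and
let $F_t(a)=(c_t-a)/(1-c_ta)$ with $c_t=\tanh(t/T)$. Define
\begin{align*}
J_1&=\E\int_{\delta_1}^T|u_1(t-\delta_1)-u_2(t)|^2dt
+\E\int_{\delta_2}^T|u_1(t)-u_2(t-\delta_2)|^2dt,\\
J_2&=\E\int_0^T|u_2(t)-F_t(u_1(t))|^2dt .
\end{align*}
This game is strongly convex and has no Nash equilibrium point.

Indeed, $J_1=\E\int_0^T|u_1(t)-u_2(Rt)|^2dt$. So an equilibrium satisfies
\[
u_2(t)=F_t\big(\E[u_2(Rt)|\F_t]\big)\quad\text{for a.e. }t .
\]
For $s\in(0,T)$ let $A_s$ be the set of $t$ for which $u_2(t)$ is
$\F_s$-measurable. It contains $[0,s]$, and $R^{-1}A_s\subset A_s$ up to a null
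set. Since $R$ is ergodic, $A_s$ has full measure. Letting $s\downarrow0$ shows
that $u_2$ is deterministic.

The set $\{|u_2|=1\}$ is then $R$-invariant, so it is null or has full measure.
In the second case $u_2\circ R=-u_2$, which contradicts the ergodicity of
$R^2$. In the first case $u_2=\tanh x$ with $x(t)+x(Rt)=t/T$. Put
$\alpha=\delta_1/T$. The function $\chi=e^{2\pi\mathrm ix}$ satisfies
$\chi\circ R^2=e^{2\pi\mathrm i\alpha}\chi$. A nonzero Fourier coefficient of
$\chi$, of index $k$, gives $(2k-1)\alpha\in\mathbb Z$. This is impossible.
\end{example}

Finally, neither compactness nor convexity can be omitted from Theorem
\ref{th2}.

\begin{example}\label{ex2}
Let $T=3$, $U_1=U_2=\R$ and $m_i=\int_0^1u_i\,dt$. Let the state equal $1$ on
$[0,1]$, $1+m_1-2m_2$ on $(1,2]$, and $1+m_2-2m_1$ on $(2,3]$. Put
\[
J_i=\frac12\,\E\Big[\int_i^{i+1}X^2dt+\int_0^3u_i^2dt\Big],\qquad i=1,2 .
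\]
This is a case of the linear-quadratic game in Example 1 of \cite{YG}, with
$\delta_1=\delta_2=3$ and zero initial controls. Subtracting
$\frac12 1_{[0,1]}$ from $u_i$ lowers $J_i$ by $d_i/2-1/4$, where
$d_i=1+2\E[m_i-m_{3-i}]$. Since $d_1+d_2=2$, one player gains at least $1/4$.
So there is no $\eps$-Nash equilibrium for $\eps<1/4$. In particular, the
equilibrium formula in Proposition 1 of \cite{YG} has to be read as conditional
on the solvability of the coupled system behind it.

For convexity, take $U_1=U_2=[-1,1]$ and $J_1=-J_2=\E\int_0^T|u_1-u_2|^2dt$.
Player 1 can always reach cost $0$, and Player 2 can always reach cost at most
$-T$. So there is no $\eps$-Nash equilibrium for $\eps<T/2$.
\end{example}

\end{document}
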